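Claude

*Autonomous unpublished manuscript*

UDC 518:62-50

MATHEMATICS

# THE NUMBER OF LIMITS IN UNSTABLE EXTREMAL PROBLEMS AND TWO GEOMETRIC CONSTANTS OF BANACH SPACES

**Abstract.** A convex continuous functional is to be minimized on the unit ball of a separable infinite-dimensional E-space X. It is given by approximations that converge, at an unknown rate, on finite-dimensional sections of the ball. Sholokhovich's scheme finds the least-norm solution by three successive limits. We prove that no deterministic method can do this with two, even for quadratic functionals, and we find the best worst-case asymptotic error for every number of limits. With one limit it is 1. With two it is the supremum of the Chebyshev radii of regularization paths in the ball. This constant is at least 1/2, with equality exactly when X is a Hilbert space, where halving the Ritz solution is optimal. A second constant gives the best attainable distance to the set of all solutions.

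**1.** Let $F$ be a convex continuous functional on the unit ball $U$ of a real Banach space $X$. This note concerns the problem

$$\inf_{x\in U}F(x)=F_0. \tag{1}$$

We write $\Omega_0$ for its solution set and $x_0$ for the solution of least norm. Minimizing sequences need not approach $\Omega_0$, and regularization methods for such problems go back to A. N. Tikhonov ⁽¹⁾.

V. F. Sholokhovich ⁽²,³⁾ regularizes (1) by taking the least-norm point $x_\delta$ of a level set. He then replaces $U$ by finite-dimensional sets $M_n$ and $F$ by approximations $F^{(k)}$. In an E-space, Theorems 2 and 5 of ⁽²⁾ give

$$x_0=\lim_{\delta\to0}\ \lim_{n\to\infty}\ \lim_{k\to\infty}x^k_{\delta,n}. \tag{2}$$

His condition on the space cannot be weakened for this scheme. We ask whether the number of limits can be reduced, by tying the parameters together or by a different method, and what accuracy is lost if it is.

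T. I. Seidman ⁽⁴⁾ showed that Ritz solutions may diverge even for quadratic $F$. Conditions for the convergence of particular projection methods are studied in ⁽⁵,⁶⁾. Lower bounds for arbitrary methods occur in V. A. Vinokurov's theory of regularizability ⁽⁷⁾ and in the theory of the solvability complexity index ⁽⁸⁾. The closest result known to us is that of ⁽⁸⁾: an infinite linear system can be solved from its matrix entries with two limits, but not with one. We adapt the notion of a tower of algorithms from that work.

Those results decide whether convergence is possible. For problem (1) we also determine the exact error that remains when a limit is missing, in terms of the geometry of $U$.

**2.** Throughout, $X$ is a separable infinite-dimensional **E-space** ⁽²,⁹⁾. This means that $X$ is reflexive and strictly convex, and that $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Fix finite-dimensional subspaces $X_1\subset X_2\subset\dots$ with dense union, and put $M_n=U\cap X_n$. The distance from a point to a set is denoted by $\rho$.

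As in Theorem 5 of ⁽²⁾, **data** for $F$ are a sequence $D=(F^{(k)})$ of real functionals on $U$ that are lower semicontinuous on every $M_n$ and converge to $F$ uniformly on every $M_n$. No rate of convergence is given. The exact value $F_0$ is supplied as well.

A **rule** is a map $R$ from data to $X$ such that for every $D$ there is a $K$ with the following property: $R(D')=R(D)$ for all data $D'$ having the same $F_0$ and the same first $K$ terms as $D$. We assume neither continuity nor computability.

A **method of height 1** is a sequence of rules $(z_m)$. A **method of height $h+1$** is a sequence of maps $z_m(D)=\lim_n z_{m,n}(D)$, where each $(z_{m,n})_n$ is a method of height $h$ and these limits exist in norm for all data. The outermost limit, in $m$, is not required to exist. Put

$$\Delta_h=\inf\sup_D\limsup_{m}\|z_m(D)-x_0\|,\qquad 
\Delta'_h=\inf\sup_D\limsup_{m}\rho(z_m(D),\Omega_0).$$

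The infima are over methods of height $h$, and the suprema are over all data for all convex continuous $F$. The method $z_m=0$ shows that $\Delta_h'\le\Delta_h\le1$.

The **Chebyshev radius** of a bounded set $B$ is $r(B)=\inf_{z\in X}\sup_{x\in B}\|x-z\|$. Since balls are weakly compact, this infimum is attained, and $r(B)$ is the supremum of the radii of the finite subsets of $B$.

Call $p_1,\dots,p_l$ a **regularization path** if these are the least-norm points of nonempty closed convex sets $C_1\supset\dots\supset C_l$ contained in $U$. Our first constant is

$$\nu(X)=\sup\{\,r(\{p_1,\dots,p_l\}) : p_1,\dots,p_l\text{ is a regularization path}\,\}.$$

The second constant, $\varkappa(X)$, is the infimum of the numbers $c$ for which there is a map $\Phi:U\to X$ such that every $x\in U$ has a relatively weakly open neighbourhood $V(x)\subset U$ with

$$\|\Phi(y)-x\|\le c\qquad\text{for all }y\in V(x). \tag{3}$$

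Three standard facts will be used.

(A) Let $p$ be the least-norm point of a closed convex set $C$. If $\limsup\|y_n\|\le\|p\|$ and all weak cluster points of $(y_n)$ lie in $C$, then $y_n\to p$. Indeed, every cluster point equals $p$ by strict convexity, and then $\|y_n\|\to\|p\|$.

(B) If $Z$ is a finite-dimensional subspace and $Y$ an infinite-dimensional subspace of $X$, there are $e\in Y$ and $g\in X^*$ with $\|e\|=\|g\|=g(e)=1$ and $g|_Z=0$. Indeed, the lemma of Krein, Krasnosel'skii and Milman ⁽¹⁰⁾ gives a unit vector $e\in Y$ with $\rho(e,Z)=1$, and the Hahn–Banach theorem gives $g$.

(C) Let $(\varphi_i)$ be a total sequence of norm-one functionals. Then $Jx=(2^{-i}\varphi_i(x))_{i\ge1}$ defines a compact injective operator $J:X\to\ell_2$, and $d(x,y)=\|J(x-y)\|$ metrizes the weak topology of $U$.

**3.** We now state the results.

**Theorem 1.** *In every separable infinite-dimensional E-space, and for every choice of the subspaces $X_n$,*

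$$\Delta_1=\Delta_1'=1,\qquad \Delta_2=\nu(X),\qquad\Delta_2'=\varkappa(X),\qquad\Delta_3=\Delta_3'=0.$$

*Moreover, $1/2\le\varkappa(X)\le\nu(X)\le1$.*

Thus the number of limits in (2) cannot be reduced in any such space. The obstruction is already present in uniquely solvable linear equations.

**Theorem 2.** *Consider only functionals $F(x)=\|Ax-b\|^2$, where $A:X\to\ell_2$ is a compact injective linear operator and $b\in A(U)$. On the data for these functionals, every method of height 2 has*

$$\sup_D\limsup_m\|z_m(D)-x_0\|\ge\varkappa(X).$$

*If $\lim_m z_m(D)$ exists for all these data, then the left-hand side is at least 1.*

So a method of height 2 that improves on the answer $0$ must sometimes diverge.

**Theorem 3.** *For a separable infinite-dimensional E-space $X$, these two conditions are equivalent:*

a) *$\Delta_2=1/2$;*

b) *$X$ is a Hilbert space.*

*In this case $z_n=y_n/2$ is an optimal method of height 2, where $y_n$ is the Ritz solution defined in Sec. 4.*

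**Theorem 4.** *Let $X$ be a separable infinite-dimensional E-space, and let $1<p<\infty$.*

a) *If $X$ is uniformly convex, then $\nu(X)<1$.*

b) *If $\sup_{x,y\in U}\min\{\|x+y\|,\|x-y\|\}=2$, then $\nu(X)=1$.*

c) *If $X$ is an $\ell_p$-sum of finite-dimensional strictly convex spaces, then $\varkappa(X)=1/2$.*

d) *If $p\ne2$, then $\varkappa(L_p[0,1])>1/2$.*

In $\ell_p$ with $p\ne2$ we therefore have $1/2=\Delta_2'<\Delta_2<1$. The $\ell_2$-sum of the planes with norms $(|\alpha|^n+|\beta|^n)^{1/n}$, $n\ge2$, is an E-space isomorphic to $\ell_2$ in which $\Delta_2'=1/2$ and $\Delta_2=1$.

The upper bounds are proved in Sec. 4, the lower bounds in Secs. 5–8, and the geometric assertions in Sec. 9.

**4.** We first use the innermost limit to obtain an approximation of known accuracy. Put $G_{n,1}=F^{(1)}|_{M_n}$. For $k>1$, put $G_{n,k}=G_{n,k-1}$ if $|F^{(k)}-G_{n,k-1}|\le1/n$ on $M_n$, and $G_{n,k}=F^{(k)}|_{M_n}$ otherwise.

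Once all further $F^{(k)}$ are within $1/(2n)$ of $F$ on $M_n$, at most one more change occurs. Hence $G_{n,k}$ is eventually equal to a functional $G_n$, and $|G_n-F|\le1/n$ on $M_n$. It follows that any sequence whose $n$th term is a function of $G_n$ is a method of height 2.

Let $\gamma_n=\min G_n$, and let the **Ritz solution** $y_n\in M_n$ be a minimizer of $G_n$, chosen as a function of $G_n$. Since $\bigcup M_n$ is dense in $U$, both $\gamma_n$ and $F(y_n)$ tend to $F_0$. All weak cluster points of $(y_n)$ therefore lie in $\Omega_0$.

If $\Phi$ satisfies (3), then for large $n$ the point $y_n$ lies in $\bigcup_{x\in\Omega_0}V(x)$, so $\rho(\Phi(y_n),\Omega_0)\le c$. This proves $\Delta_2'\le\varkappa(X)$.

Next, let $x_\delta$ be the least-norm point of $\Omega_\delta=\{x\in U:F(x)\le F_0+\delta\}$, and let $x_{\delta,n}$ be that of

$$C_{\delta,n}=\overline{\operatorname{conv}}\,\{x\in M_n:G_n(x)\le\gamma_n+\delta\}.$$

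On $C_{\delta,n}$ we have $F\le\gamma_n+\delta+1/n$, so the weak cluster points of $(x_{\delta,n})_n$ lie in $\Omega_\delta$. For $0<t<1$ the point $u=(1-t)x_\delta+tx_0$ has $F(u)<F_0+\delta$. Hence points $u_n\in M_n$ tending to $u$ eventually lie in $C_{\delta,n}$. Letting $t\to0$ gives $\limsup_n\|x_{\delta,n}\|\le\|x_\delta\|$.

By (A), $x_{\delta,n}\to x_\delta$ as $n\to\infty$. By (A) again, $x_\delta\to x_0$ as $\delta\to0$. Thus $\Delta_3=0$, which is essentially Sholokhovich's result (2).

For fixed $n$ the sets $C_{\delta,n}$ are nested. We can therefore choose, as a function of $G_n$, a point $z_n$ with $\|z_n-x_{\delta,n}\|\le\nu(X)$ for all $\delta>0$. Then, for every $\delta>0$,

$$\limsup_n\|z_n-x_0\|\le\nu(X)+\|x_\delta-x_0\|.$$

This proves $\Delta_2\le\nu(X)$.

**5.** We turn to the lower bounds, beginning with height 1. Take $f\in X^*$ and $a\in X$ with $\|f\|=\|a\|=f(a)=1$. By (B), choose $e_j,g_j$ such that $f(e_j)=0$ and $g_j$ vanishes on $X_j$ and at $a$. For $0<c<1$ put

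$$F(x)=(f(x)-c)^2,\qquad F^{[j]}(x)=\Big(f(x)-c+\frac{2g_j(x)}{1-c}\Big)^2+\frac{(f(x)+c)^2}{j}.$$

These functionals vanish at the points $ca$ and $-ca+c(1-c)e_j$ of $U$, respectively. On the solution set of $F$ we have $f=c$, and on that of $F^{[j]}$ we have $f=-c$. Also $F^{[j]}\to F$ uniformly on each $M_n$.

Suppose a method of height 1 has $\limsup\rho(z_m,\Omega_0)<c$ for all data. On data that are eventually equal to some $F^{[j]}$, we then have $f(z_m)<0$ for large $m$. Repeat $F^{[1]}$ until one such output is determined, then repeat $F^{[2]}$ until a later one is determined, and so on. This produces data for $F$ with $f(z_m)<0$, and hence $\rho(z_m,\Omega_0)>c$, infinitely often. The contradiction proves $\Delta_1'=\Delta_1=1$.

For height 2 we need a general lemma. Let $\Lambda$ be an alphabet containing a blank letter $*$. A **test family** is a family $F_\sigma$, $\sigma\in\Lambda^{\mathbb N}$, of convex continuous functionals with minimum $0$ on $U$, such that $F_\sigma|_{M_n}$ depends only on the first $n$ letters of $\sigma$.

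The lemma says that the letters of $\sigma$ can be chosen in reply to the outputs of a method, although each output is itself a limit. Its proof follows the idea of Friedberg's jump inversion ⁽¹¹⁾.

**Lemma 1.** *Let a test family, a method $(z_m)$ of height 2, and $\varepsilon>0$ be given. Let $\theta(w,\zeta)\in\Lambda$ be defined for all finite words $w$ and all $\zeta\in X$. Then there are a sequence*

$$\sigma=*^{i_1}a_1*^{i_2}a_2\dots,$$

*data $D$ for $F_\sigma$, and points $\zeta_m$ such that*

$$\|z_m(D)-\zeta_m\|\le\varepsilon,\qquad a_m=\theta(w_m,\zeta_m)\qquad(m\ge1),$$

*where $w_m$ is the part of $\sigma$ preceding $a_m$.*

**Proof.** A *record* is a sequence $(\sigma^k)$ in $\Lambda^{\mathbb N}$ in which each coordinate is eventually constant. If $\sigma$ is its limit, then $(F_{\sigma^k})$ are data for $F_\sigma$. We may thus apply the method to records.

A *condition* is a pair $(P,w)$, where $P$ is a finite list of elements of $\Lambda^{\mathbb N}$ and $w$ is a finite word. A record satisfies this condition if it begins with $P$ and all its later terms begin with $w$. We say that $(P',w')$ *extends* $(P,w)$ if $P'$ properly prolongs $P$ by terms beginning with $w$, and $w'$ properly prolongs $w$. Extension is transitive, and an infinite chain of extensions determines a record satisfying all its members.

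We claim that for every $m$ and every $(P,w)$ there are an extension $(P',w*^i)$ and a point $\zeta$ such that $\|z_m-\zeta\|\le\varepsilon$ on all records satisfying that extension.

Suppose not. Start from any extension $(P_1,w*)$, with $\xi_1=0$ and $n_1=1$. Given $(P_j,w*^j)$, $\xi_j$ and $n_j$, some record satisfying this condition has $\|z_m-\xi_j\|>\varepsilon$. On that record, for some $n_{j+1}>n_j$, the value $\xi_{j+1}=z_{m,n_{j+1}}$ satisfies $\|\xi_{j+1}-\xi_j\|>\varepsilon$. Let $P_{j+1}$ be an initial segment of the record that is longer than $P_j$ and determines this value of the rule $z_{m,n_{j+1}}$. On the record given by the chain $(P_j,w*^j)$, the limit $\lim_nz_{m,n}$ does not exist. This contradiction proves the claim.

Now start from the empty condition and apply the claim for $m=1,2,\dots$ in turn. After the $m$th application, which gives a word $w_m$ and a point $\zeta_m$, append $\theta(w_m,\zeta_m)$ to the word. The resulting chain determines the required record. ∎

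**6.** We prove that $\Delta_2\ge\nu(X)$. Let $c<\nu(X)$ and $\varepsilon>0$. Choose a regularization path $p_1,\dots,p_l$ of radius greater than $c$, with sets $C_i$. After a slight contraction we may assume that all $\|p_i\|<1$.

By separation there are $f_i\in X^*$ with $\|f_i\|\le1$ such that

$$C_i\subset H_i=\{x:f_i(x)\ge\|p_i\|\}.$$

Here $f_i=0$ if $p_i=0$. The point $p_i$ has least norm in $H_i$. By (A) there is $\eta>0$ such that, for all $i$, we have $\|p_i\|+\eta\le1$ and

$$x\in H_i,\quad\|x\|\le\|p_i\|+\eta\quad\Longrightarrow\quad\|x-p_i\|\le\varepsilon. \tag{4}$$

Using (B) inductively, choose a biorthogonal system $(e_k,g_k)$ of norm-one elements such that $f_i(e_k)=0$ for all $i$, and $g_k$ vanishes on $X_k$ and at all the $p_i$. Relabel it by triples $(i,m,n)$, where $1\le i\le l$ and $m,n\ge1$, so that the old index of $(i,m,n)$ is at least $n$. Put $g_{i,m,\infty}=0$.

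Let $\Lambda=\{*,1,\dots,l\}$. For $\sigma\in\Lambda^{\mathbb N}$, let $\tau(i,m)$ be the $m$th position of $\sigma$ occupied by a letter from $\{1,\dots,i-1\}$, or $\infty$ if there is no such position. Define

$$F_\sigma(x)=\sum_{i=1}^l\sum_{m\ge1}8^{-m}\Big(\|p_i\|-f_i(x)-\frac{2^{m+1}l}{\eta}\,g_{i,m,\tau(i,m)}(x)\Big)_+^2 .$$

The series converges uniformly on $U$, so $F_\sigma$ is convex and continuous. If $\tau(i,m)>n$, then $g_{i,m,\tau(i,m)}$ vanishes on $X_n$. Thus $F_\sigma|_{M_n}$ depends only on the first $n$ letters.

Let $j=j(\sigma)$ be the least nonblank letter occurring infinitely often in $\sigma$, and let $j=l$ if there is none. Consider

$$x=p_j+\frac\eta l\sum_{\tau(i,m)<\infty}2^{-m}e_{i,m,\tau(i,m)},\qquad\|x\|\le\|p_j\|+\eta\le1.$$

If $\tau(i,m)<\infty$, the corresponding bracket equals $\|p_i\|-f_i(p_j)-2\le0$ at $x$. If $\tau(i,m)=\infty$, then $i\le j$, so $p_j\in C_i\subset H_i$ and the bracket is again nonpositive. Hence $F_\sigma(x)=0$, and we have a test family.

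Since $\tau(j,m)=\infty$ for large $m$, the solution set lies in $H_j$. By (4), the least-norm solution satisfies $\|x_0-p_j\|\le\varepsilon$.

Let $\theta(w,\zeta)$ be an index $i$ with $\|\zeta-p_i\|>c$, and apply Lemma 1. For the resulting $\sigma$ we have $a_m=j(\sigma)$ for infinitely many $m$. For those $m$, $\|z_m-x_0\|>c-2\varepsilon$. Therefore $\Delta_2=\nu(X)$.

**7.** To treat $\varkappa(X)$, we convert the nonexistence of a map $\Phi$ into a configuration of points. Trees of the following kind are a standard tool in asymptotic Banach space theory ⁽¹²⁾.

By a **tree** we mean a nonempty set $T$ of finite sequences of nonnegative integers, closed under initial segments and without infinite branches, together with points $p_s\in U$, $s\in T$. We require that every nonterminal node $s$ have all the successors $s^\frown i$, $i\ge0$, and that $p_{s^\frown i}\rightharpoonup p_s$ as $i\to\infty$. We write $t\preceq s$ if $t$ is an initial segment of $s$, possibly $s$ itself.

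**Lemma 2.** *If $0<c<\varkappa(X)$, there is a tree such that $r(\{p_t:t\preceq s\})>c$ for every terminal node $s$.*

**Proof.** Take $\varepsilon>0$ with $c+2\varepsilon<\varkappa(X)$, and a norm-dense sequence $(u_i)$ in $U$. For $x\in U$, let $\pi(x)$ be the least $i$ with $\|x-u_i\|\le\varepsilon$.

A *position* is a pair $(S,x)$, where $x\in U$ and $S$ is a finite set of indices containing $\pi(x)$. Let $\mathcal B$ be the smallest set of positions with these two properties:

(i) $(S,x)\in\mathcal B$ if $r(\{u_i:i\in S\})>c+\varepsilon$;

(ii) $(S,x)\in\mathcal B$ if there are $y_n\rightharpoonup x$ in $U$ with $(S\cup\{\pi(y_n)\},y_n)\in\mathcal B$ for all $n$.

For each $(S,x)\in\mathcal B$ there is a tree with $p_\varnothing=x$ such that, for every terminal $s$, the points $u_i$ with $i\in S\cup\{\pi(p_t):t\preceq s\}$ have radius greater than $c+\varepsilon$. Indeed, the set of positions admitting such a tree satisfies (i), by taking a single node, and (ii), by joining trees under a new root. It is therefore enough to show that $(\{\pi(x)\},x)\in\mathcal B$ for some $x$.

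Suppose there is no such $x$. For each $x\in U$ choose $\omega(x)>0$ such that every $y\in U$ with $d(x,y)<\omega(x)$ satisfies:

(α) $\pi(y)\ge\pi(x)$;

(β) $(S\cup\{\pi(y)\},y)\notin\mathcal B$ for every position $(S,x)\notin\mathcal B$ with $S\subset\{1,\dots,\pi(x)\}$.

Condition (α) can be met because closed balls are weakly closed. Condition (β) can be met by (ii), because it involves only finitely many sets $S$.

For $y\in U$ put $B_y=\{x\in U:d(x,y)<\omega(x)/2\}$. Take finitely many points $x_1,\dots,x_l\in B_y$, ordered so that $\omega(x_1)\ge\dots\ge\omega(x_l)$. Then $d(x_j,x_{j+1})<\omega(x_j)$. By (α), $\pi(x_1)\le\dots\le\pi(x_l)$. By (β) and induction,

$$(\{\pi(x_1),\dots,\pi(x_j)\},x_j)\notin\mathcal B\qquad(j\le l).$$

Now (i) gives $r(\{x_1,\dots,x_l\})\le c+2\varepsilon$. Hence $r(B_y)\le c+2\varepsilon$.

Let $\Phi(y)$ be a Chebyshev centre of $B_y$. Then (3) holds with the constant $c+2\varepsilon$ and with $V(x)=\{y\in U:d(x,y)<\omega(x)/2\}$. This contradicts the choice of $\varepsilon$. ∎

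**8.** We now encode a tree in quadratic functionals. Take $\Lambda=T\cup\{*\}$, and assign a node $t(\sigma)$ to each $\sigma\in\Lambda^{\mathbb N}$ as follows. Start at the root. From a nonterminal node $s$ that occurs exactly $n<\infty$ times in $\sigma$, pass to $s^\frown n$. Stop at a terminal node or at a node that occurs infinitely often. The process ends because $T$ has no infinite branches. This is the "true path" device of priority arguments in computability theory.

To **thin** a tree is to keep an infinite subsequence of the successors of each retained nonterminal node and to renumber them. Thinning preserves the conclusion of Lemma 2.

**Lemma 3.** *Let $\varepsilon\in(0,1)$. Every tree with nonterminal root can be thinned so that there is a test family $F_\sigma(x)=\|A_\sigma x-b\|^2$, of the kind described in Theorem 2, whose solutions satisfy $\|x_0-p_{t(\sigma)}\|\le4\varepsilon$.*

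**Proof.** Select the retained nodes $s_1=\varnothing,s_2,\dots$ one at a time, each as a new successor of an earlier one. Follow a schedule that returns infinitely often to every retained nonterminal node. Along with them we construct vectors $v_k$ and a biorthogonal system $(e_k,g_k)$ of norm-one elements.

Put $v_1=p_\varnothing$. For $k>1$, let $s$ be the scheduled parent. Choose its successor $s_k$ beyond those already used, and so far out that $v_k'=p_{s_k}-p_s$ satisfies

$$\|Jv'_k\|+\sum_{j<k}|g_j(v_k')|\le\varepsilon8^{-k}.$$

Put $v_k=v_k'-\sum_{j<k}g_j(v_k')e_j$.

After defining $v_k$, for any $k\ge1$, choose $e_k,g_k$ by (B). Take for $Y$ the common kernel of $g_1,\dots,g_{k-1},\varphi_1,\dots,\varphi_k$, and for $Z$ the span of $X_k,v_1,\dots,v_k,e_1,\dots,e_{k-1}$. The construction gives $g_j(v_k)=0$ for all $j,k$, and

$$\|Je_k\|\le2^{-k},\qquad\|Jv_k\|\le8^{-k}\ \ (k>1),\qquad\Big\|\sum_{s_k\preceq t}v_k-p_t\Big\|\le\varepsilon \tag{5}$$

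for every retained node $t$. From now on $T$ denotes the thinned tree.

Write $s_k=(n_1,\dots,n_l)$. Consider the integers $n\ge1$ such that, for every $0\le j<l$, the node $(n_1,\dots,n_j)$ occurs exactly $n_{j+1}$ times among the first $n$ letters of $\sigma$. These integers form an interval $[\tau_{2k-1},\tau_{2k})$, since the counts are nondecreasing in $n$. If the interval is empty, set both endpoints equal to $\infty$. For finite $n$, whether $\tau_m=n$ depends only on the first $n$ letters. Writing $[\,\cdot\,]$ for the indicator of a statement, we have

$$[s_k\preceq t(\sigma)]=[\tau_{2k}=\infty]-[\tau_{2k-1}=\infty]. \tag{6}$$

The indicators on the right can be computed by linear equations. For $\tau\in\{1,2,\dots,\infty\}$ and a bounded sequence $\xi=(\xi_n)_{n\ge0}$, with the convention $\xi_\infty=0$, put

$$Q_\tau(\xi)=(\xi_0+\xi_\tau-1)^2+\sum_{n\ge1}2^{-n}\big(2[n\ne\tau]\,\xi_n-\xi_{n-1}\big)^2 .$$

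This functional has exactly one zero $\xi^\tau$. For $\tau=\infty$ it is $\xi_n^\infty=2^{-n}$. For finite $\tau$ it is $\xi_n^\tau=0$ for $n<\tau$ and $\xi^\tau_n=2^{\tau-n}$ for $n\ge\tau$. Thus

$$\xi_0^\tau=[\tau=\infty],\qquad\sum_n|\xi_n^\tau|=2,\qquad Q_\tau(\xi)=Q_\infty(\xi)\ \text{ whenever }\xi_\tau=0. \tag{7}$$

For $k=2^{m-1}(2n+1)$, where $m\ge1$ and $n\ge0$, write $e_{m,n}=e_k$ and $g_{m,n}=g_k$. Put $\eta_m=\varepsilon2^{-m-1}$ and $\xi_{m,n}(x)=g_{m,n}(x)/\eta_m$, and define

$$\tilde F_\sigma(x)=\Big\|Jx-\sum_kg_k(x)Je_k-\sum_k\big(\xi_{2k,0}(x)-\xi_{2k-1,0}(x)\big)Jv_k\Big\|^2+\sum_m8^{-m}Q_{\tau_m}\big((\xi_{m,n}(x))_n\big).$$

By (5), the two operator series inside the norm converge absolutely. The last sum is a sum of squares of affine functionals whose linear parts have square-summable norms and whose constant terms are square-summable. So $\tilde F_\sigma(x)=\|\tilde A_\sigma x-b\|^2$ for a compact operator $\tilde A_\sigma:X\to\ell_2$.

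If $x\in X_n$ and $n<\tau_m<\infty$, then $g_{m,\tau_m}(x)=0$. By (7), $\tilde F_\sigma|_{X_n}$ depends only on the first $n$ letters of $\sigma$.

The last sum vanishes exactly when $\xi_{m,n}(x)=\xi_n^{\tau_m}$ for all $m,n$. By (6), (7) and the injectivity of $J$, the only possible zero of $\tilde F_\sigma$ in $X$ is therefore

$$x_\sigma=\sum_{s_k\preceq t(\sigma)}v_k+\sum_{m,n}\eta_m\xi_n^{\tau_m}e_{m,n}.$$

It is a zero, by biorthogonality and because $g_j(v_k)=0$. Since the zero is unique, $\tilde A_\sigma$ is injective.

By (5) and (7), $\|x_\sigma-p_{t(\sigma)}\|\le2\varepsilon$. The functionals $F_\sigma(x)=\tilde F_\sigma((1+2\varepsilon)x)$ have their zeros in $U$, within $4\varepsilon$ of $p_{t(\sigma)}$, and form the required family. ∎

**Proof of Theorem 2.** Let $0<c<\varkappa(X)$, and apply Lemmas 2 and 3. For a finite word $w$, let $t(w)$ be the node assigned to $w$ followed by blanks. This node is terminal, so we can choose a node $\theta(w,\zeta)\preceq t(w)$ with

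$$\|\zeta-p_{\theta(w,\zeta)}\|>c.$$

Apply Lemma 1, and put $t=t(\sigma)$.

We show that $a_m=t$ for infinitely many $m$. If $t$ is nonterminal, this follows from the definition of $t(\sigma)$. Suppose $t$ is terminal. Its proper initial segments occur only finitely often in $\sigma$, so for large $m$ all their occurrences lie in $w_m$. For such $m$ we have $t(w_m)=t$, and $a_m$ is an initial segment of $t$ that is not proper. Hence $a_m=t$.

Consequently $\|z_m-x_0\|>c-5\varepsilon$ infinitely often, which proves the first assertion. The solutions of the test problems are unique, so together with Sec. 4 this also gives $\Delta_2'=\varkappa(X)$.

For the second assertion, take unit vectors $u_i\rightharpoonup0$. By separability we may assume that $\psi(z)=\lim_i\|u_i-z\|$ exists for every $z\in X$. The function $\psi$ is convex and continuous, and $\psi(z)\ge\max\{\|z\|,1-\|z\|\}$. It therefore attains a minimum $\mu\ge1/2$ at some point $z^*$.

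After discarding finitely many terms, put $p_i=(u_i-z^*)/\|u_i-z^*\|$ and $p_\varnothing=-z^*/\mu$. These points form a tree consisting of a root and its successors, and

$$\lim_i\|p_i-z\|=\psi(z^*+\mu z)/\mu\ge1\qquad(z\in X). \tag{8}$$

Thinning preserves (8). Apply Lemma 3, and then Lemma 1 with $\theta(w,\zeta)$ equal to the root if $\|\zeta-p_{t(w)}\|\le1-2\varepsilon$, and to $*$ otherwise.

Suppose $z_m\to z$ on the resulting data. If the root occurred infinitely often in $\sigma$, there would be indices $m_i\to\infty$ with $\|z_{m_i}-p_i\|\le1-\varepsilon$, contrary to (8). Thus for all large $m$ we have $a_m=*$ and $t(w_m)=t(\sigma)$. For these $m$, $\|z_m-x_0\|>1-7\varepsilon$. ∎

**9.** It remains to estimate the constants. Suppose $y_n\rightharpoonup x$ in $U$ and (3) holds. For large $n$, both $y_n$ and $x$ are within $c$ of $\Phi(y_n)$. Hence

$$\limsup_n\|y_n-x\|\le2\varkappa(X). \tag{9}$$

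A weakly null sequence of unit vectors gives $\varkappa(X)\ge1/2$. Also $\varkappa(X)=\Delta_2'\le\Delta_2=\nu(X)\le1$. This completes the proof of Theorem 1.

**Proof of Theorem 3.** Let $X$ be a Hilbert space. Every $y\in\Omega_0$ satisfies $\langle y,x_0\rangle\ge\|x_0\|^2$, so the Ritz solutions have $\liminf\langle y_n,x_0\rangle\ge\|x_0\|^2$. Therefore

$$\limsup_n\|\tfrac12y_n-x_0\|^2=\limsup_n\big(\tfrac14\|y_n\|^2-\langle y_n,x_0\rangle+\|x_0\|^2\big)\le\tfrac14 .$$

By Theorem 1, this method is optimal and $\Delta_2=1/2$.

Conversely, let $\nu(X)=1/2$. Take a plane $Y\subset X$, a nonzero $x\in Y$, and a nonzero $y\in Y$ annihilated by a norming functional of $x$. Let $u=\alpha x+\beta y$ be a unit vector. The sets $U\supset[\alpha x,u]\supset\{u\}$ have least-norm points $0$, $\alpha x$ and $u$, so these three points lie in a ball of radius $1/2$. By strict convexity its centre is $u/2$. Hence

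$$\|\alpha x-\beta y\|\le\|\alpha x+\beta y\|.$$

By homogeneity, and by changing the sign of $\beta$, equality holds for all $\alpha,\beta$.

This is a classical characterization of inner product spaces ⁽¹³⁾; we recall the argument. Every line through the origin in $Y$ is the axis of an isometric reflection. Choose a Euclidean structure on $Y$ invariant under its compact group of linear isometries. The reflections are then orthogonal, and any two Euclidean unit vectors are interchanged by one of them. So the norm of every plane is Euclidean, and $X$ satisfies the parallelogram law. ∎

**Proof of Theorem 4.** a) Choose $\eta\in(0,1)$ such that $x,y\in U$ and $\|x+y\|\ge2-2\eta$ imply $\|x-y\|\le1/2$. Given a regularization path, put $z=\eta p_l/2$.

If $\|p_i\|<1-\eta$, then $\|p_i-z\|\le1-\eta/2$. Otherwise the point $(p_i+p_l)/2\in C_i$ has norm at least $1-\eta$, so

$$\|p_i-z\|\le(1-\tfrac\eta2)\|p_i\|+\tfrac\eta2\|p_i-p_l\|\le1-\tfrac\eta4 .$$

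Thus $\nu(X)\le1-\eta/4$.

b) For small $\eta>0$, take $x,y\in U$ with $\|x\pm y\|>2-\eta^2$. A norming functional $f$ of $x+y$ has $f(x),f(y)>1-\eta^2$. Let $p_1=(1-t)(1-\eta)x+ty$ be the least-norm point of the segment $[(1-\eta)x,y]$. Then

$$1-\eta\ge\|p_1\|\ge f(p_1)\ge1-\eta+t\eta-\eta^2,$$

so $t\le\eta$. The pair $p_1,y$ is a regularization path with $\|p_1-y\|\ge(1-\eta)(2-\eta-\eta^2)$. Letting $\eta\to0$ gives $\nu(X)=1$.

c) In such a sum, $y_n\rightharpoonup x$ implies

$$\|y_n-z\|^p-\|y_n-x\|^p\to\|x-z\|^p\qquad(z\in X).$$

This is clear when $x-z$ has finite support, and follows in general by approximation. Taking $z=0$ and $z=2x$ gives $\limsup\|y_n/2-x\|\le1/2$ for sequences in $U$. By (C), the map $\Phi(y)=y/2$ satisfies (3) for every $c>1/2$.

d) We use an example of Opial's type ⁽¹⁴⁾. Let $g$ have period 1, and be equal to $2$ on $[0,1/3)$ and to $-1$ on $[1/3,1)$. The derivative of $a\mapsto\|g+a\|_p^p$ at $0$ is $p(2^{p-1}-2)/3\ne0$. Hence $\lambda=\|g+a\|_p<\|g\|_p$ for some constant $a$.

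The unit vectors $y_n(t)=(g(nt)+a)/\lambda$ converge weakly to the constant $a/\lambda$ and remain at distance $\|g\|_p/\lambda>1$ from it. Now apply (9). ∎

**Remark.** Suppose $F$ can be evaluated exactly, and each value of a rule is determined by $F_0$ and by some restriction $F|_{M_N}$. Then one limit is saved: the optimal errors at height 1 are $\nu(X)$ and $\varkappa(X)$, and at height 2 they are zero. For the upper bounds, take $G_n=F|_{M_n}$ in Sec. 4. For the lower bounds, the claim in the proof of Lemma 1 becomes immediate, since the value of a rule at $F_{w**\dots}$ is fixed by a finite word $w*^i$. Sections 6–8 then apply unchanged.

## CITED LITERATURE

¹ A. N. Tikhonov, Zh. Vychisl. Mat. Mat. Fiz., **6**, No. 4, 631 (1966).

² V. F. Sholokhovich, DAN, **195**, No. 2, 289 (1970).

³ V. F. Sholokhovich, Math. USSR-Sb., **14**, No. 3, 417 (1971).

⁴ T. I. Seidman, J. Optim. Theory Appl., **30**, 535 (1980).

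⁵ S. Kindermann, *Projection methods for ill-posed problems revisited*, arXiv:1507.03364 (2015).

⁶ U. Hämarik, B. Kaltenbacher, U. Kangro, E. Resmerita, *Regularization by discretization in Banach spaces*, arXiv:1506.05425 (2015).

⁷ V. A. Vinokurov, DAN, **246**, No. 5, 1033 (1979).

⁸ J. Ben-Artzi, A. C. Hansen, O. Nevanlinna, M. Seidel, *Can everything be computed? On the solvability complexity index and towers of algorithms*, arXiv:1508.03280 (2015).

⁹ Ky Fan, I. Glicksberg, Duke Math. J., **25**, No. 4, 553 (1958).

¹⁰ M. G. Krein, M. A. Krasnosel'skii, D. P. Milman, Sb. Trudov Inst. Mat. AN Ukr. SSR, No. 11, 97 (1948).

¹¹ R. M. Friedberg, J. Symbolic Logic, **22**, 159 (1957).

¹² E. Odell, Th. Schlumprecht, Trans. Amer. Math. Soc., **354**, 4085 (2002).

¹³ D. Amir, *Characterizations of Inner Product Spaces*, Birkhäuser, 1986.

¹⁴ Z. Opial, Bull. Amer. Math. Soc., **73**, 591 (1967).
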